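# Martingale Stability Characterizes Direct Adaptive Control of Linearly Parameterized Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which time-invariant nonlinear systems, linear in unknown parameters from a compact convex set, admit a direct adaptive state feedback. Here *direct* means that the closed loop has a radially unbounded Lyapunov function made of one term free of the true parameters and one term free of the plant state. This function must decrease strictly outside a compact set on which the plant state is zero. The order of the controller and the dynamics of its gains are arbitrary. We prove that such a controller exists if and only if some gain-scheduled controller, with a Lyapunov function for constant parameters, keeps the state almost surely bounded whenever the parameters vary as a martingale. Equivalently, some gain-scheduled controller has a Lyapunov function that is concave in the parameters. It follows that a bound $\mu(V)$ on the parameter Hessian of a Lyapunov function $V$ guarantees a direct adaptive controller exactly when $\int^\infty dv/\mu(v)=\infty$. We also give a quadratic system with four states and one parameter that has an unmatched control Lyapunov function but no direct adaptive controller.

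## I. Introduction

Direct adaptive control obtains the feedback and the adaptation law from a single Lyapunov function, in which a measure of the parameter error is added to a measure of the regulation error. For matched uncertainties the construction is routine. For unmatched uncertainties the measure of the regulation error depends on the estimate, so moving the estimate can increase it. Backstepping removes this effect for triangular systems [4]. Praly and coauthors handle it under growth conditions [5], [6]. Krstić and Kokotović reduce the problem to finding an adaptive control Lyapunov function (aclf), which is a control Lyapunov function for a modified plant that depends on the function being sought [3]. These results do not identify a property of trajectories that decides whether a direct design exists.

Lopez and Slotine proposed that stabilizability of each model is enough. They assume a family of control Lyapunov functions, called an unmatched control Lyapunov function (uclf), and cancel the adaptation transient by adjusting one adaptation gain [2] or a separate gain for each parameter [1]. They also ask how stabilizability of each model relates to adaptive stabilizability in the sense of [3] (see [2, Sec. V]). For *indirect* control, an exponentially decreasing family of Lyapunov functions is known to suffice: Karafyllis, Kontorinaki and Krstić combine it with an event-triggered least-squares identifier [7].

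The main contribution of this work is a necessary and sufficient condition for direct adaptive control of time-invariant, linearly parameterized systems with a compact convex parameter set. The class of controllers is given in Definition 2. The condition concerns an auxiliary problem in which the parameter is *measured* but varies as an arbitrary martingale. A direct adaptive controller exists exactly when some gain-scheduled design keeps the state bounded in that problem (Theorem 1). Any such design becomes adaptive after the addition of one integrator per parameter, with a constant adaptation gain.

The criterion has two further consequences. It gives the exact growth threshold on the parameter Hessian of a uclf (Theorem 2). It also shows that a uclf does not imply an aclf, and that no dynamics for the adaptation gains can close this gap (Section IV). In particular, the convergence theorems of [1] and [2] need an additional hypothesis.

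Several ingredients come from earlier work. Transforming the estimate through a fixed-point equation is due to Praly [6], and Proposition 2 is essentially his design in variational form. Related worst-case estimates appear in [14]. The link between concavity and martingales is central to games with incomplete information [10], [12], to Burkholder's method [11], and to its use in online learning [13]. Perturbing a system before smoothing its value function is standard in converse Lyapunov theory [9]. For Markov jump linear systems, stabilization with and without a measured parameter is compared in [17]. To our knowledge, the equivalence in Theorem 1, the necessity in Theorem 2 and the counterexample are new.

*Notation:* The Euclidean norm is $|\cdot|$, and $a_+=\max(a,0)$, $a\wedge b=\min(a,b)$. A function is called *regular* if it is continuously differentiable with a locally Lipschitz gradient. Time is often written as a subscript.

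## II. Problem Formulation

We consider systems of the form
$$
\dot x=F(x,u,\theta):=f(x,u)-\Delta(x,u)^\top\theta, \tag{1}
$$
with measured state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and unknown parameter $\theta\in\mathbb R^p$. The maps $f$ and $\Delta$ are locally Lipschitz, and the goal is $x\to0$. This includes the time-invariant systems of [1] and allows an uncertain input matrix.

**Assumption 1.** The parameter lies in a known compact convex set $\Theta$ with nonempty interior.

The condition on the interior can be arranged by reparameterizing the affine hull of $\Theta$. We write $D=\max_{\theta\in\Theta}|\theta|$.

## III. Main Results

### A. Overview

We first define direct adaptive controllers and martingale stability, and state the equivalence. Its proof has three parts. Direct controllers tolerate martingale parameters. A Lyapunov function that is concave in the parameter yields a direct controller. Martingale stability yields such a function. We then derive conditions that involve no probability.

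### B. Certificates and Martingale Stability

A gain-scheduled controller of order $d\ge0$ has the form
$$
\dot z=g(y,\theta),\qquad u=\kappa(y,\theta),\qquad y=(x,z)\in\mathbb R^{N},\quad N=n+d, \tag{2}
$$
with $g$ and $\kappa$ locally Lipschitz. We write its closed loop with (1) as $\dot y=G(y,\theta)$.

**Definition 1.** A *certificate* for (2) is a regular function $V:\mathbb R^N\times\Theta\to\mathbb R$ such that $V\to\infty$ as $|y|\to\infty$, uniformly in $\theta$, and
$$
\nabla_yV(y,\theta)^\top G(y,\theta)\le-Q(y)\qquad\text{for all }y,\theta. \tag{3}
$$
Here $Q\ge0$ is continuous, and its zero set is a compact subset of $\{x=0\}$. A controller that has a certificate is called a *design*. A certificate is *concave* if $V(y,\cdot)$ is concave for every $y$.

*Remark 1.* A design of order zero is essentially a uclf with its feedback. Every locally Lipschitz $\kappa(x,\theta)$ that makes the origin globally asymptotically stable for each constant $\theta$ is a design. Indeed, total stability and compactness of $\Theta$ make the stability uniform in $\theta$. With $\Pi$ the projection onto $\Theta$, the compact set $\{0\}\times\Theta$ is then globally asymptotically stable for $\dot x=G(x,\Pi\theta)$, $\dot\theta=\Pi\theta-\theta$. Such a set has a smooth, proper, strict Lyapunov function [8], whose restriction to $\mathbb R^n\times\Theta$ is a certificate.

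**Definition 2.** A *direct adaptive controller* is a design in which $g$ and $\kappa$ do not depend on $\theta$, and which has a certificate of the form
$$
V(y,\theta)=W(x,z)+\Psi(z,\theta) \tag{4}
$$
with $W$ and $\Psi$ regular.

The state $z$ may contain any number of estimates, momentum variables, and scalar or matrix adaptation gains. The function $\Psi$ need not be quadratic or convex.

*Remark 2.* Compactness of $\{Q=0\}$ says that the controller state cannot rest arbitrarily far away. Classical designs acquire this property through leakage. Suppose
$$V=W(x,\hat\theta)+\tfrac12(\hat\theta-\theta)^\top\Gamma^{-1}(\hat\theta-\theta),\qquad W(0,\cdot)=0,$$
meets Definition 1 except that $Q$ vanishes on all of $\{x=0\}$. Add $-s\hat\theta$ to the adaptation law, where $s=(\min_\theta\hat\theta^\top\nabla_{\hat\theta}V)_+$. Then (3) holds with $Q+s^2$, whose zero set is compact. The obstruction in Corollary 2 does not use this compactness.

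**Definition 3.** A *parameter martingale* is a $\Theta$-valued martingale $(\theta_t)_{t\ge0}$ whose paths are right-continuous with left limits. Its initial value may be random. A design is *martingale stable* if, for every $y_0\in\mathbb R^N$ and every parameter martingale, the maximal solution of $\dot y=G(y,\theta_t)$ is almost surely bounded.

This equation is solved path by path. No bound is placed on how fast $\theta_t$ varies.

**Theorem 1.** *For system (1) under Assumption 1, the following are equivalent.*

*(i) A direct adaptive controller exists.*

*(ii) A martingale stable design exists.*

*(iii) A design with a concave certificate exists.*

*More precisely, a given design is martingale stable if and only if it has a concave certificate. In that case, replacing $\theta$ in (2) by the estimate $\vartheta$ of (6)–(7) gives a direct adaptive controller of order $d+p$, for any constant adaptation gain. Every direct adaptive controller achieves $x_t\to0$ almost surely for every parameter martingale.*

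Thus, if some design survives all martingale parameters while measuring them, another regulates against all of them without measuring them. The theorem is the combination of Propositions 1–3 below.

### C. Necessity of Martingale Stability

The first lemma is stated on an open set for later use.

**Lemma 1.** *Let $g,\kappa$ be independent of $\theta$ and locally Lipschitz on an open set $O\subset\mathbb R^N$. Let $V$ have the form (4), with $W,\Psi$ continuously differentiable, and satisfy (3) on $O\times\Theta$ for a continuous $Q\ge0$. Drive the closed loop from $y_0$ by a parameter martingale. Let $\tau$ be the exit time from an open neighborhood of $y_0$ with compact closure in $O$. Then, for every $T\ge0$,*
$$
\mathbb E\,V(y_{T\wedge\tau},\theta_T)+\mathbb E\int_0^{T\wedge\tau}Q(y_s)\,ds\le\max_{\theta\in\Theta}V(y_0,\theta). \tag{5}
$$

*Proof.* The function $A(y,\theta)=\nabla W(y)^\top G(y,\theta)$ is affine in $\theta$, and $\frac d{ds}W(y_s)=A(y_s,\theta_s)$. Since $\dot z$ does not depend on the parameter, (3) at the point $(y_s,\theta_T)$ reads
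$$
A(y_s,\theta_T)+\tfrac d{ds}\Psi(z_s,\theta_T)\le-Q(y_s).
$$
For $s\le T$, the martingale property gives
$$
\mathbb E\big[1_{\{s<\tau\}}A(y_s,\theta_T)\big]=\mathbb E\big[1_{\{s<\tau\}}A(y_s,\theta_s)\big].
$$
Integrate the inequality over $[0,T\wedge\tau]$ and take expectations. All integrands are bounded, so Fubini's theorem shows that the left side of (5) is at most $\mathbb E\,V(y_0,\theta_T)$. ∎

The second lemma is an Itô-type inequality. It is proved in the Appendix.

**Lemma 2.** *Let $V$ be regular, let $K\subset\mathbb R^N$ be compact, and let $c\ge0$ be such that $V(y,\theta)-\frac c2|\theta|^2$ is concave in $\theta$ for $y\in K$. Let $\theta_t$ be a parameter martingale and $\tau$ a stopping time. Suppose $y_{t\wedge\tau}$ is adapted, stays in $K$, and is Lipschitz in $t$ with a deterministic constant. Then*
$$
\mathbb E\,V(y_{T\wedge\tau},\theta_T)\le\mathbb E\,V(y_0,\theta_0)+\mathbb E\int_0^{T\wedge\tau}\nabla_yV(y_s,\theta_s)^\top\dot y_s\,ds+\tfrac12cD^2 .
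$$

**Proposition 1.** *A design that is a direct adaptive controller, or that has a concave certificate, is martingale stable. Moreover, $x_t\to0$ almost surely for every parameter martingale.*

*Proof.* Adding a constant, assume $V\ge0$. Let $\tau_R$ be the exit time from $\{|y|<R\}$, where $R>|y_0|$. Inequality (5) holds with $\tau=\tau_R$, by Lemma 1 in the first case and by Lemma 2 with $c=0$ in the second. Hence
$$
\mathbb P(\tau_R\le T)\min_{|y|=R,\ \theta\in\Theta}V(y,\theta)\le\max_\theta V(y_0,\theta).
$$
Letting $T\to\infty$ and then $R\to\infty$ shows that $y$ is almost surely bounded. Monotone convergence in (5) then gives $\int_0^\infty Q(y_s)\,ds<\infty$ almost surely. Bounded solutions are Lipschitz in time, so Barbalat's lemma gives $Q(y_t)\to0$. Every limit point of $y_t$ therefore has $x=0$. ∎

### D. Adaptation with a Concave Certificate

Let (2) have a concave certificate $U$, and fix $\gamma>0$. For $\hat\theta\in\mathbb R^p$ define
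$$
\vartheta(y,\hat\theta)=\arg\max_{\zeta\in\Theta}\Big\{U(y,\zeta)-\frac{|\zeta-\hat\theta|^2}{2\gamma}\Big\}, \tag{6}
$$
and let $W_0(y,\hat\theta)$ be the maximum value. The maximizer is unique by strong concavity. Put $\nu=\hat\theta+\gamma\nabla_\theta U(y,\vartheta)-\vartheta$, which vanishes when $\vartheta$ is interior to $\Theta$.

**Proposition 2.** *There is a smooth $\sigma:\mathbb R^N\to(0,\infty)$ such that*
$$
\begin{aligned}
u&=\kappa(y,\vartheta),\qquad \dot z=g(y,\vartheta),\\
\dot{\hat\theta}&=-\gamma\,\Delta(x,u)\nabla_xU(y,\vartheta)-\sigma(y)\,\nu
\end{aligned} \tag{7}
$$
*is a direct adaptive controller.*

*Proof.* The optimality condition for (6) is
$$
\nu^\top(\vartheta-\theta)\ge0\qquad\text{for all }\theta\in\Theta. \tag{8}
$$
Adding (8) for two points $(y,\hat\theta)$ and $(y',\hat\theta')$, and using concavity, gives
$$
|\vartheta-\vartheta'|\le|\hat\theta-\hat\theta'|+\gamma\,|\nabla_\theta U(y,\vartheta')-\nabla_\theta U(y',\vartheta')|.
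$$
So $\vartheta$ and the controller (7) are locally Lipschitz. By Danskin's theorem,
$$
\nabla_yW_0=\nabla_yU(y,\vartheta),\qquad\nabla_{\hat\theta}W_0=(\vartheta-\hat\theta)/\gamma,
$$
so $W_0$ is regular.

Let $V_1=W_0+|\hat\theta-\theta|^2/(2\gamma)$. Taking $\zeta=\theta$ in (6) shows $V_1\ge U(y,\theta)$. Since $F(x,u,\theta)=F(x,u,\vartheta)+\Delta^\top(\vartheta-\theta)$,
$$
\begin{aligned}
\dot V_1&=\nabla_yU(y,\vartheta)^\top G(y,\vartheta)+(\vartheta-\theta)^\top\big[\Delta\nabla_xU(y,\vartheta)+\dot{\hat\theta}/\gamma\big]\\
&\le-Q(y)-\frac\sigma\gamma(\vartheta-\theta)^\top\nu\ \le\ -Q(y).
\end{aligned}
$$

It remains to control $\hat\theta$. Choose a smooth $\beta(y)\ge1+D+\gamma\max_\zeta|\nabla_\theta U(y,\zeta)|$. Where $|\hat\theta|>\beta(y)$, we have $\hat\theta^\top\nu/|\hat\theta|\ge1$. Because $\vartheta,\theta\in\Theta$, the quantity
$$1+\gamma|\Delta\nabla_xU|+|\nabla\beta|\,|\dot y|$$
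is bounded by a continuous function of $y$ alone. Let $\sigma$ be a smooth upper bound for that function. Then $\frac d{dt}(|\hat\theta|-\beta)\le-1$ wherever $|\hat\theta|>\beta$. Therefore
$$
V_c=V_1+(|\hat\theta|-\beta(y))_+^2\quad\text{satisfies}\quad\dot V_c\le-Q(y)-2(|\hat\theta|-\beta(y))_+ .
$$
The function $V_c$ is regular, has the form (4), and is radially unbounded in $(y,\hat\theta)$ uniformly in $\theta$. The right side vanishes only on a compact subset of $\{x=0\}$. ∎

*Remark 3.* The proof shows that $\vartheta=\hat\theta+\gamma\nabla_{\hat\theta}W_0$, which is the modified parameter of [3]. For $d=0$, the transform (6) thus turns a concave uclf into a solution of the aclf inequality.

### E. Constructing a Concave Certificate

Let $\mu:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing. A certificate $V\ge0$ has *curvature at most $\mu$* if, along every unit-speed segment in $\Theta$, the second derivative of $V(y,\cdot)$ is at most $\mu(V)$ almost everywhere. For smooth $V$ this means $\nabla^2_\theta V\preceq\mu(V)I$. Every nonnegative certificate has such a bound, since its sublevel sets are compact and its gradient is Lipschitz on compact sets.

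**Lemma 3.** *Let $V\ge0$ be a certificate with curvature at most $\mu$. Define $\ell(0)=0$ and $\ell'(v)=\int_v^{v+1}dr/\mu(r)$. Then*
$$
U_0=\ell(V)-\tfrac12|\theta|^2
$$
*is regular, bounded below and concave in $\theta$. It satisfies (3) with a continuous $Q_0\ge0$ that has the same zero set as $Q$. If $\int_0^\infty dv/\mu(v)=\infty$, then $U_0$ is a concave certificate.*

*Proof.* We have $\ell''\le0$ and $1/\mu(v+1)\le\ell'(v)\le1/\mu(v)$. Along a unit-speed segment, $(\ell\circ V)''=\ell'V''+\ell''(V')^2\le1$ almost everywhere, which gives concavity. Take $Q_0(y)=Q(y)\min_\theta\ell'(V(y,\theta))$. If the integral diverges, $\ell$ is unbounded. ∎

In general $U_0$ may be bounded. We restore radial unboundedness by adding worst-case escape probabilities, which are concave automatically. To smooth them we need some robustness.

A *$\delta$-solution* is a solution of $\dot y=G(y,\theta_t)+w_t$ from a deterministic initial state. Here $\theta_t$ is a parameter martingale, $w_t$ is progressively measurable for the same filtration, and $|w_t|\le\delta$. The next lemma is proved in the Appendix.

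**Lemma 4.** *Consider a martingale stable design, and an integer $j\ge2$ such that $Q>0$ on $\{|y|\ge j-1\}$. For every $\varepsilon>0$ there are $R>j+4$ and $\delta>0$ with the following property. Every $\delta$-solution with $j<|y_0|\le j+3$ reaches $|y|=R$ before $|y|=j$ with probability at most $\varepsilon$.*

**Proposition 3.** *Every martingale stable design has a concave certificate.*

*Proof.* Take a certificate $V\ge0$, and let $U_0,Q_0$ be given by Lemma 3. Choose $j_0\ge2$ such that $Q>0$ on $\{|y|\ge j_0-1\}$. For each integer $j\ge j_0$, let $\chi_j:\mathbb R^N\to[0,1]$ be smooth, equal to $0$ for $|y|\le j+1$ and to $1$ for $|y|\ge j+2$. Choose $\varepsilon_j>0$ such that
$$
\varepsilon_j\,|\nabla\chi_j(y)|\,|G(y,\theta)|\le\tfrac12Q_0(y)\qquad\text{for all }y,\theta. \tag{9}
$$
Let $R_j,\delta_j$ be given by Lemma 4 for $\varepsilon=\varepsilon_j$.

*Step 1: escape probabilities.* Say that a solution *escapes* if it enters $\{|y|>R_j\}$ before touching $\{|y|\le j\}$. Let $h_j(y,\theta)$ be the supremum of the probability of escape over all $\delta_j$-solutions with $y_0=y$ and $\mathbb E\theta_0=\theta$. This function has four properties.

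(a) It takes values in $[0,1]$, equals $1$ for $|y|>R_j$, and is at most $\varepsilon_j$ for $|y|\le j+3$.

(b) It is concave in $\theta$. Given two pairs $(\theta_t,w_t)$, select one by an independent biased coin revealed at time zero. The result is again an admissible pair. Its initial mean and escape probability are the corresponding convex combinations.

(c) If $y_t$, $0\le t\le s$, is a deterministic $\delta_j$-solution with constant parameter $\theta$ that stays in $\{|y|>j\}$, then $h_j(y_0,\theta)\ge h_j(y_s,\theta)$. To see this, follow that solution until time $s$ and continue with any admissible pair of initial mean $\theta$. The concatenated parameter is a martingale, and the concatenated solution escapes whenever the continuation does.

(d) It is Borel on $\mathbb R^N\times\operatorname{int}\Theta$. For each sample path of $(\theta_t,w_t)$, escape is an open condition on the initial state. By Fatou's lemma each escape probability is lower semicontinuous in $y$, and so is their supremum. By (a) and (b), $h_j(y,\cdot)$ is continuous on $\operatorname{int}\Theta$. These two facts give joint measurability.

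*Step 2: smoothing.* Let $\pi(a,b)$ be a smooth probability density with compact support in $\{|a|<1\}\times\operatorname{int}\Theta$. For $0<\lambda<1$ define
$$
H_j(y,\theta)=\iint h_j\big(y+\lambda a,\ (1-\lambda)\theta+\lambda b\big)\,\pi(a,b)\,da\,db .
$$
A change of variables writes this as a convolution, so $H_j$ is smooth. It is concave in $\theta$, takes values in $[0,1]$, equals $1$ for $|y|\ge R_j+1$, and is at most $\varepsilon_j$ for $|y|\le j+2$.

Let $L$ be a Lipschitz constant of $G$ on $\{|y|\le R_j+3\}\times\Theta$, and take $\lambda$ so small that $L\lambda(1+2D)\le\delta_j$. Let $y_t$ solve $\dot y=G(y,\theta)$ with constant $\theta$ and $j+1\le|y_0|\le R_j+1$. On a short time interval independent of $(a,b)$, the shifted curve $y_t+\lambda a$ stays in $\{j<|y|\le R_j+3\}$. On that interval it is a $\delta_j$-solution with constant parameter $(1-\lambda)\theta+\lambda b$. Integrating (c) against $\pi$ and differentiating at $t=0$ gives
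$$
\nabla_yH_j^\top G\le0\qquad\text{for }|y|\ge j+1. \tag{10}
$$
For $|y|>R_j+1$ this holds because $H_j$ is constant there.

*Step 3: assembly.* Define
$$
U(y,\theta)=U_0(y,\theta)+\sum_{j\ge j_0}\chi_j(y)H_j(y,\theta).
$$
The sum is locally finite, so $U$ is regular. The cutoffs are nonnegative and independent of $\theta$, so $U$ is concave in $\theta$. Each term of the sum is nonnegative and equals $1$ outside a ball, so $U\to\infty$ as $|y|\to\infty$, uniformly in $\theta$.

At any $y$, at most one gradient $\nabla\chi_j$ is nonzero, and there $H_j\le\varepsilon_j$. Hence (9) and (10) give $\nabla_yU^\top G\le-\frac12Q_0$. ∎

This completes the proof of Theorem 1.

### F. Deterministic Conditions

The first condition requires no estimate of any Lyapunov function.

**Corollary 1.** *Let a locally Lipschitz feedback $\kappa(x,\theta)$ make the origin globally asymptotically stable for each constant $\theta\in\Theta$. Suppose all solutions of $\dot x=G(x,\theta_t)$ are bounded whenever the measurable signal $\theta_t\in\Theta$ converges as $t\to\infty$. Then there is a direct adaptive controller of order $p$ with $u=\kappa(x,\vartheta)$.*

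*Proof.* By Remark 1, $\kappa$ is a design. Bounded martingales converge almost surely, so it is martingale stable. Apply Theorem 1. ∎

The second is a growth condition in the tradition of [5], [6], and it cannot be weakened.

**Theorem 2.** *Let $\mu:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing. The following are equivalent.*

*(i) Every system (1) that satisfies Assumption 1, and has a design of order zero with a nonnegative certificate of curvature at most $\mu$, admits a direct adaptive controller.*

*(ii) $\int_0^\infty dv/\mu(v)=\infty$.*

*Proof.* If (ii) holds, apply Lemma 3 and Proposition 2. If (ii) fails, Proposition 4 below gives a system that violates (i). ∎

For example, if $\nabla_\theta^2V\preceq c(1+V)I$, one can use $U=\log(1+V)-\frac c2|\theta|^2$ in (7). Growth of order $V\log V$ is still admissible, while growth of order $V\log^2V$ is not.

## IV. Counterexample

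Let $\Theta=[-1,1]$, let $\varphi:\mathbb R\to\mathbb R$ be smooth with $\varphi(0)=0$, and consider
$$
\begin{aligned}
\dot x_1&=-x_1+x_2^2+x_4^2,\\
\dot x_2&=x_3-\theta\,\varphi(x_1),\\
\dot x_3&=x_4+\theta\,\varphi'(x_1)\,(-x_1+x_2^2+x_4^2),\\
\dot x_4&=u .
\end{aligned} \tag{11}
$$
For constant $\theta$, the vector $\xi=(x_2,\ x_3-\theta\varphi(x_1),\ x_4)$ obeys $\dot\xi_1=\xi_2$, $\dot\xi_2=\xi_3$, $\dot\xi_3=u$. The feedback $u=-\xi_1-3\xi_2-3\xi_3$ gives $\dot\xi=A\xi$ with $A$ Hurwitz. Let $P\succ0$ solve $A^\top P+PA=-2I$, write $\langle r\rangle=\sqrt{1+r^2}$, and put
$$
V(x,\theta)=\langle x_1\rangle-1+\xi^\top P\xi . \tag{12}
$$
Then
$$
\dot V=-\frac{x_1^2}{\langle x_1\rangle}+\frac{x_1}{\langle x_1\rangle}(\xi_1^2+\xi_3^2)-2|\xi|^2\le-(\langle x_1\rangle-1)-|\xi|^2\le-\lambda_0V
$$
for some $\lambda_0>0$. So $V$ is a smooth uclf for all real $\theta$, and it is a certificate with $Q=\lambda_0\min_{\theta\in\Theta}V$. Its second derivative in $\theta$ is $2P_{22}\varphi(x_1)^2$.

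Now suppose $\int_0^\infty dv/\mu(v)<\infty$. Choose $\varphi$ so that
$$
2P_{22}\varphi(r)^2\le\mu(\langle r\rangle-1)\ \ \text{for all }r,\qquad 4P_{22}\varphi(r)^2\ge\mu(\langle r\rangle-1)\ \ \text{for }r\ge2. \tag{13}
$$
By the first inequality, $V$ has curvature at most $\mu$. For $\mu(v)=2P_{22}(1+v)^2$ one can take $\varphi(r)=r$, and then (11) is quadratic in the state.

**Proposition 4.** *Assume $\int_0^\infty dv/\mu(v)<\infty$ and (13). For every $\varepsilon\in(0,1)$ there are a number $r_0>0$, a parameter martingale that jumps only at odd integer times and is otherwise constant, and an event of probability at least $1-\varepsilon$ on which the following holds. For every initial state with $x_1(0)\ge r_0$ and every locally integrable input on $[0,\infty)$, the solution of (11) satisfies $x_1(2k+1)\to\infty$. Consequently, (11) has no direct adaptive controller of any order.*

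*Proof.* Let $t_k=2k+1$ for $k\ge0$, and suppose the parameter jumps by $\pm d_k$ at $t_k$. Between jumps, (11) is a triple integrator driving a scalar linear system. So solutions exist for all time, and $x_1(t)\ge e^{-t}x_1(0)>0$.

At $t_k$ the variable $\xi_2=\dot x_2$ jumps by $J_k=\mp d_k\varphi(x_1(t_k))$. Elsewhere $\dot\xi_2=x_4$. Let $\psi(t)=(1-(t-t_k)^2)^2$ on $I_k=[t_k-1,t_k+1]$. Integrating by parts twice gives
$$
J_k=\int_{I_k}(\ddot\psi\,x_2-\psi\,x_4)\,dt .
$$
Since $\int_{I_k}(\ddot\psi^2+\psi^2)\,dt=\frac{128}5+\frac{256}{315}<27$, the Cauchy–Schwarz inequality gives $\int_{I_k}(x_2^2+x_4^2)\,dt\ge J_k^2/27$, whatever the input. The first equation of (11) then yields
$$
x_1(t_{k+1})\ge\frac{d_k^2\,\varphi(x_1(t_k))^2}{27e^3}. \tag{14}
$$

Let $c=108e^3P_{22}$ and $v_0\ge1$, and set
$$
v_k=2^kv_0,\qquad d_k^2=\frac{4c\,v_k}{\mu(v_k)},\qquad r_0=2ev_0 .
$$
Then $x_1(t_0)\ge2v_0$. Suppose $x_1(t_k)\ge2v_k$. Because $\langle r\rangle-1\ge r/2$ for $r\ge2$, inequalities (13) and (14) give
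$$x_1(t_{k+1})\ge d_k^2\,\mu(v_k)/c=2v_{k+1}.$$
Hence $x_1(t_k)\to\infty$ if all the jumps occur, regardless of their signs.

Monotonicity of $\mu$ gives $\sum_kd_k^2\le8c\int_{v_0/2}^\infty dv/\mu(v)$. Choose $v_0$ so large that this is at most $\varepsilon/4$. In particular, $d_k\le\frac12$. Start from $\theta_0=0$, use independent fair signs, and stop jumping once $|\theta_t|>\frac12$. This is a martingale with values in $[-1,1]$. By Kolmogorov's maximal inequality, it is stopped with probability at most $4\sum_kd_k^2\le\varepsilon$.

Thus no design for (11) is martingale stable, and Theorem 1 gives the last claim. ∎

The same argument applies to Lyapunov functions that are not radially unbounded in the controller state, such as those of [1], [2].

**Corollary 2.** *Consider (11) with $\varphi(r)=r$. Let a controller and a function $V_c$ of the form (4) satisfy the hypotheses of Lemma 1 with $Q=0$, on an open set $O$ that contains points with arbitrarily large $x_1$. Suppose $V_c\ge\alpha(|x|)$ on $O\times\Theta$ for a nondecreasing unbounded $\alpha:[0,\infty)\to\mathbb R$. Then, for some constant $\theta$ and some initial state, the closed-loop solution in $O$ has a finite maximal interval of existence. On that interval $x$ is bounded and $x_1$ is bounded away from zero.*

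*Proof.* Take the martingale of Proposition 4 with $\varepsilon=\frac12$, and an initial state in $O$ with $x_1(0)\ge r_0$. Exhaust $O$ by increasing open sets $O_i$ with compact closure in $O$. Apply (5) to $O_i\cap\{|x|<R\}$ and let $i,T\to\infty$. For large $R$, the probability that $|x|$ reaches $R$ on the maximal interval is at most
$$
\frac{\max_\theta V_c(y_0,\theta)-\alpha(0)}{\alpha(R)-\alpha(0)} .
$$
So $x$ is almost surely bounded on the maximal interval. By Proposition 4, that interval is finite with probability at least $\frac12$. Fix a sample path on which both statements hold. The parameter is constant on a final part of the interval, and $x_1(t)\ge e^{-t}x_1(0)$. Restart the solution within that final part. ∎

We record three consequences for the quadratic system.

1. *It has no aclf.* Suppose $V_a(x,\hat\theta)$ were an aclf in the sense of [3], with radial unboundedness understood locally uniformly in $\hat\theta$. Sontag's formula [16] and the gradient law of [3] would give a controller that is smooth on $O=\{x\ne0\}$ and makes $V_a+(\hat\theta-\theta)^2/(2\Gamma)$ nonincreasing. For constant $\theta$ its solutions are bounded, so they can end in finite time only by approaching $x=0$. This contradicts Corollary 2.

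2. *Dynamic adaptation gains can break down in finite time.* With $V$ as in (12), the Lyapunov functions of [2] and [1] are
$$
\upsilon(\rho)\big(V(x,\hat\theta)+\eta\big)+\frac{(\hat\theta-\theta)^2}{2\Gamma}\qquad\text{and}\qquad V(x,\hat\theta)+\frac{(\hat\theta-\theta)^2-\eta}{2\gamma(\rho)},
$$
where $\eta>0$ and the gains $\upsilon,\gamma$ have positive lower bounds. Both have the form (4). Corollary 2 applies to every locally Lipschitz implementation, with $\hat\theta$ confined by projection in the case of [1]. Since $x$ and $\hat\theta$ remain bounded, $\rho$ escapes in finite time from some initial condition. The proofs in [1], [2] do not exclude this possibility.

3. *Indirect adaptive control succeeds.* The feedback is smooth, $\dot V\le-\lambda_0V$, and (12) is radially unbounded uniformly in $\theta\in\Theta$. Under these hypotheses, the event-triggered controller of [7, Thm. 4.1] achieves global regulation for every constant $\theta$.

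*Remark 4.* Martingales cannot be replaced in Theorem 1 by signals of bounded variation. Take $\mu(v)=(1+v)\log^2(e+v)$ in (13), so that Proposition 4 applies. From (12) and (13), $|\partial_\theta V|\le C\sqrt{V\mu(V)}$. Let $\Lambda(v)=\int_0^v\big((1+r)\mu(r)\big)^{-1/2}dr$, which is unbounded. Then $\Lambda(V)$ is Lipschitz in $\theta$ uniformly in $x$, and it is nonincreasing for constant $\theta$. So the scheduled feedback keeps the state bounded for every parameter signal of finite total variation, although no direct adaptive controller exists.

## V. Conclusion

For time-invariant, linearly parameterized systems with a compact convex parameter set, direct adaptive control in the sense of Definition 2 is equivalent to gain scheduling against martingale parameters. The corresponding Lyapunov property is concavity in the parameter. When it holds, a constant adaptation gain suffices. When no design has it, no choice of gain dynamics produces a direct adaptive controller, even if every model is stabilizable.

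The negative results concern controllers with a Lyapunov function of the form (4). They do not show that a gradient law without one must diverge. The concave certificate is explicit under the integral condition of Theorem 2, while Proposition 3 proves only its existence. Extensions to tracking, disturbances and adaptive safety are left open.

## Appendix

*Proof of Lemma 2.* Write $Y_t=y_{t\wedge\tau}$, $\tilde V=V-\frac c2|\theta|^2$, and $s_i=iT/M$ for $i=0,\dots,M$. By concavity,
$$
\begin{aligned}
\tilde V(Y_{s_{i+1}},\theta_{s_{i+1}})-\tilde V(Y_{s_i},\theta_{s_i})\le{}&\nabla_\theta\tilde V(Y_{s_i},\theta_{s_i})^\top(\theta_{s_{i+1}}-\theta_{s_i})\\
&+\int_{s_i}^{s_{i+1}}\nabla_yV(Y_s,\theta_{s_{i+1}})^\top\dot Y_s\,ds .
\end{aligned}
$$
The first term on the right has mean zero. Sum over $i$, take expectations, and let $M\to\infty$. Right-continuity and bounded convergence replace $\theta_{s_{i+1}}$ by $\theta_s$ in the integral. Finally, use $\mathbb E|\theta_T|^2-\mathbb E|\theta_0|^2\le D^2$. ∎

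*Proof of Lemma 4.* Throughout, $j\le|y_0|\le j+3$.

*Step 1: exit times.* For $R>j+3$, let $K_R=\{j-1\le|y|\le R\}$ and $q=\min_{K_R}Q>0$. Choose $\delta_R\in(0,1]$ such that $\delta_R|\nabla_yV|\le q/2$ on $K_R\times\Theta$. Since $V$ is regular, the concavity hypothesis of Lemma 2 holds on $K_R$ for some $c$. Let $\tau$ be the first time a $\delta$-solution with $\delta\le\delta_R$ reaches the boundary of $K_R$. Lemma 2 gives
$$
\tfrac q2\,\mathbb E(T\wedge\tau)\le2\max_{K_R\times\Theta}|V|+\tfrac12cD^2 .
$$
Hence $\mathbb E\tau\le C_R$, where $C_R$ does not depend on the solution.

*Step 2: unperturbed solutions.* Let $e(R)$ be the supremum, over initial states and parameter martingales, of the probability that the solution with $w=0$ reaches $|y|=R$ before $|y|=j-1$. This function is nonincreasing, and we claim that it tends to zero.

Suppose instead that $e(R)>2a>0$ for all $R$. For each integer $R\ge j+4$, choose $y_0^R$ and $\theta^R$ for which the probability exceeds $2a$. For integers $i\ge j+4$ put $T_i=2^iC_i/a$. Let $E_i$ be the set of pairs $(y_0,\theta_\cdot)$ whose solution reaches $\{|y|\ge i\}$ by time $T_i$. By Step 1 and Markov's inequality,
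$$
\mathbb P\Big((y^R_0,\theta^R)\in\bigcap_{i=j+4}^{R}E_i\Big)\ge2a-\sum_{i\ge j+4}2^{-i}a\ge a .
$$

Give parameter paths the topology of convergence in Lebesgue measure on bounded intervals. For $\Theta$-valued paths this is local $L^1$ convergence. If a solution stays in $\{|y|<i\}$ on $[0,T_i]$, Gronwall's inequality shows that the solutions for nearby pairs do too. So each $E_i$ is closed.

We use the following result of Meyer and Zheng [15, Thms. 4 and 5]. Every uniformly bounded sequence of martingales with right-continuous paths and left limits has a subsequence that converges in law, in this topology, to a process with such paths. Along a further subsequence, the finite-dimensional distributions converge at a set of times of full measure.

Apply this to $\theta^R$. The limit $\theta$ takes values in $\Theta$. The martingale identities pass to the limit at those times and extend to all times by right-continuity. So $\theta$ is a parameter martingale in its own filtration. We may also assume $y_0^R\to y_0$.

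By the portmanteau theorem, $(y_0,\theta)$ lies in any finite intersection of the $E_i$ with probability at least $a$. It therefore lies in all of them with probability at least $a$. On that event the solution is unbounded, which contradicts martingale stability.

*Step 3: perturbed solutions.* Choose $R>j+4$ with $e(R-1)\le\varepsilon/2$, and put $T=2C_R/\varepsilon$. Let $L$ be a Lipschitz constant of $G$ on $\{|y|\le R+1\}\times\Theta$. Choose $0<\delta\le\delta_R$ with $\delta Te^{LT}<1$.

By Step 1, a $\delta$-solution remains in $\{j<|y|<R\}$ beyond time $T$ with probability at most $\varepsilon/2$. Suppose instead that it reaches $|y|=R$ by time $T$ and before $|y|=j$. By Gronwall's inequality, the unperturbed solution with the same initial state and martingale stays at distance less than $1$ from it until then. That solution therefore reaches $|y|=R-1$ before $|y|=j-1$, which has probability at most $\varepsilon/2$. Adding the two probabilities proves the lemma. ∎

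## References

[1] B. T. Lopez and J.-J. Slotine, "Dynamic adaptation gains for nonlinear systems with unmatched uncertainties," arXiv:2311.05082, 2023.

[2] B. T. Lopez and J.-J. E. Slotine, "Universal adaptive control of nonlinear systems," *IEEE Control Systems Letters*, vol. 6, 2022; arXiv:2012.15815.

[3] M. Krstić and P. V. Kokotović, "Control Lyapunov functions for adaptive nonlinear stabilization," *Systems & Control Letters*, vol. 26, pp. 17–23, 1995.

[4] M. Krstić, I. Kanellakopoulos, and P. V. Kokotović, *Nonlinear and Adaptive Control Design*. Wiley, 1995.

[5] L. Praly, G. Bastin, J.-B. Pomet, and Z. P. Jiang, "Adaptive stabilization of nonlinear systems," in *Foundations of Adaptive Control*. Springer, 1991.

[6] L. Praly, "Adaptive regulation: Lyapunov design with a growth condition," *Int. J. Adaptive Control and Signal Processing*, vol. 6, 1992. Preliminary version in *Proc. 30th IEEE CDC*, 1991.

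[7] I. Karafyllis, M. Kontorinaki, and M. Krstić, "Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters," arXiv:1811.10833, 2018.

[8] Y. Lin, E. D. Sontag, and Y. Wang, "A smooth converse Lyapunov theorem for robust stability," *SIAM J. Control and Optimization*, vol. 34, 1996.

[9] F. H. Clarke, Yu. S. Ledyaev, and R. J. Stern, "Asymptotic stability and smooth Lyapunov functions," *J. Differential Equations*, vol. 149, 1998.

[10] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[11] D. L. Burkholder, "Boundary value problems and sharp inequalities for martingale transforms," *Annals of Probability*, vol. 12, 1984.

[12] P. Cardaliaguet and C. Rainer, "On a continuous-time game with incomplete information," *Mathematics of Operations Research*, vol. 34, 2009.

[13] D. J. Foster, A. Rakhlin, and K. Sridharan, "Online learning: Sufficient statistics and the Burkholder method," in *Proc. COLT*, 2018.

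[14] G. Didinsky and T. Başar, "Minimax adaptive control of uncertain plants," in *Proc. 33rd IEEE CDC*, 1994.

[15] P.-A. Meyer and W. A. Zheng, "Tightness criteria for laws of semimartingales," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 20, pp. 353–372, 1984.

[16] E. D. Sontag, "A 'universal' construction of Artstein's theorem on nonlinear stabilization," *Systems & Control Letters*, vol. 13, pp. 117–123, 1989.

[17] Z. Guo, "Necessary and sufficient conditions for adaptive stabilizability of continuous-time Markov jump linear stochastic systems," arXiv:2610.34197, 2026.
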